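\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Wa}{W_{\mathrm{aff}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gain}{gain}

\begin{document}

\title{Exponential Lower Bounds on the Wrapping Effect for Causal
Zonotope and Ellipsoid Methods of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider methods which enclose the reachable sets of linear time-varying
differential inclusions in $\R^n$ step by step. Each enclosure contains the
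image of the previous one, is a Minkowski sum of at most $qn$ segments or
ellipsoids, and is chosen without knowledge of later steps. We prove that,
given enough steps, every such method overestimates by a factor of at least
$\frac17e^{cn/q^2}$ on some system. For fixed $q$ this is optimal up to the
constant in the exponent. If the enclosures are zonotopes reduced by affine
changes of parameters, then a factor bounded independently of dimension and
time requires exponentially many generators. For these methods the best
factor over $N$ steps is $N^{\Theta(\log n/\log q)}$, provided that $n$ is
large, $q\ge\log^2(nN)$ and $q^6\le N\le e^{\sqrt n}$.
\end{abstract}

\section{Introduction}

In this paper, we study how tightly one can enclose the reachable sets of a
linear input-affine differential inclusion,
\begin{equation}\label{di}
 \dot x(t)\in A(t)x(t)+B(t)[-1,1]^\nu,\qquad x(0)=0,\quad x(t)\in\R^n,
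\end{equation}
when the enclosure may only have a limited number of parameters. The
\emph{reachable set} at time $t$ consists of the values $x(t)$ of all
absolutely continuous solutions. It is convex and symmetric, so the quality of
an enclosure is naturally measured by the factor by which the reachable set
must be dilated in order to contain it.

Gonzalez \v{Z}ivanovi\'c and Collins \cite{GC} obtain local errors of high
order by replacing the input on each time step by a finitely parametrised
function; see also \cite{GCGBV}. Every step then brings new parameters, and
these have to be removed again by passing to a simpler and larger set. The
accumulation of the resulting losses is the \emph{wrapping effect}. It can
outweigh the local error: for a perturbed harmonic oscillator, the diameter
computed in \cite{GC} is $0.84$ with $100$ steps and $65.4$ with $1000$ steps.
Those authors conclude that the treatment of the parameters matters at least
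as much as the single-step method. We ask what the best possible treatment can
achieve.

For a linear system, the polynomial models of \cite{GC} have degree one, and
the sets they describe are zonotopes. Many rules for reducing zonotopes have
been proposed. They include the QR method of \cite{Lo}, hierarchical schemes
in \cite{GS,Ba,Ku}, box and parallelepiped reductions in \cite{Gi,KSA}, and
optimisation in \cite{ST}. Recent rules take the effect on later steps into
account \cite{KKFS,KLF}. Ellipsoids are the classical alternative \cite{KV}.
The negative results that we know of, beginning with Moore's rotating box
\cite{Mo}, concern particular rules; see \cite{NJ}.

A single reduction is never very costly. By a theorem of Reis and Rothvoss
\cite{RR}, every zonotope in $\R^n$ is within a factor $2$ of a zonotope with
$O(n)$ generators. There are also randomised streaming algorithms which
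approximate a zonotope using little memory \cite{LLW,CWWZ}, although they do
not provide a chain of guaranteed inclusions. One might therefore hope that a
sufficiently good rule with $O(n)$ generators has an overestimation which is
bounded, or at least polynomial in $n$.

We show that no such rule exists. We consider all \emph{causal} methods in
which each enclosure contains the image of the previous one and is a sum of at
most $qn$ segments or ellipsoids. The method may use the whole past and any
amount of computation. Our results are the following, where $c>0$ is an
absolute constant.
\begin{itemize}
\item Every such method overestimates by at least $\frac17e^{cn/q^2}$ on some
 system of the form \eqref{di}, over a sufficiently long time
 (Theorem~\ref{main}).
\item Suppose that the method uses zonotopes and reduces them by affine changes
 of parameters. Then it overestimates by at least $e^{cn/\log(qn)-2}$ over a
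 sufficiently long time. For fixed $q$, the loss is superpolynomial in $n$
 after only $n$ steps (Theorem~\ref{affine} and Corollary~\ref{cor}).
\item The first bound has the right order in $n$ for fixed $q$, since the
 factor $9^{n-1}$ can be attained. For affine methods, the optimal factor over
 $N$ steps is $N^{\Theta(\log n/\log q)}$ when $n$ is large, $q\ge\log^2(nN)$
 and $q^6\le N\le e^{\sqrt n}$ (Section~\ref{Upper}).
\end{itemize}

The lower bounds are the main contribution. The systems behind them consist of
a chain of small blocks. Each block is repeatedly filled and then passed to
the next block through a random linear map. The method cannot distinguish its
own earlier losses from true uncertainty, so the losses of the blocks multiply.
It can avoid the loss in one block by spending many summands there, but we
show that these summands are then unavailable to the blocks below. For affine
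methods we use the combination of volume and net estimates introduced by
Gluskin \cite{Gl} for random polytopes. The upper bounds adapt the doubling
technique of Chan \cite{Ch} and the hierarchical merging of \cite{BS,GS,Ku}.

Section~\ref{Prel} collects the tools that we need, and Section~\ref{Scheme}
defines the methods under consideration. The lower bounds are derived in
Section~\ref{Lower} and the upper bounds in Section~\ref{Upper}. Limitations
and open questions are discussed in Section~\ref{Disc}.

\section{Preliminaries}\label{Prel}

Throughout, $n\ge3$ and $q\ge1$ are integers, $p=qn$, and logarithms are
natural. The letters $c,C,C_0,\dots$ denote positive absolute constants. We
write $|x|$ for the Euclidean norm, $\|G\|_\infty$ for the largest absolute row
sum of a matrix, and $\cube=[-1,1]^n$. The support function of a compact set
is $h(Z,y)=\max_{x\in Z}y\cdot x$.

An \emph{ellipsoid} is a set $E=\{Gu:|u|\le1\}$, where $G$ may have any rank.
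Thus $h(E,y)=|G^Ty|$, and segments $[-g,g]$ are ellipsoids. A \emph{zonotope}
is a sum of segments, $Z=G[-1,1]^p$, and the columns of $G$ are its
\emph{generators}. The sum of the lengths of the generators is a fixed multiple
of the average of $h(Z,\cdot)$ over the unit sphere. It is therefore monotone
under inclusion.

We use two probabilistic estimates. If $Y_1,\dots,Y_L\in[0,H]$ are adapted to
a filtration, then by the Azuma--Hoeffding inequality \cite{Ho},
\begin{equation}\label{azuma}
 \Pr\Bigl(\Bigl|\frac1L\sum_{l=1}^L\bigl(Y_l-\mathbb E[Y_l\mid\text{past}]\bigr)
 \Bigr|\ge\zeta\Bigr)\le2e^{-2\zeta^2L/H^2}.
\end{equation}
If each of $M$ successive events has probability at most $\pi\le1$ given the
past, then a union bound over subsets gives
\begin{equation}\label{quarter}
 \Pr(\text{at least $M/4$ of them occur})\le2^M\pi^{M/4}.
\end{equation}

The following facts of convex geometry are standard; see \cite{AGM}. The first
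is Urysohn's inequality combined with the usual bound on the mean width of a
polytope, and the third is Auerbach's lemma.

\begin{theorem}\label{facts}\mbox{}
\begin{itemize}
\item[(a)] The convex hull of at most $4p$ unit vectors in $\R^\ell$ has volume
 at most $(C_0\sqrt{\log p}/\ell)^\ell$.
\item[(b)] For $0<\varepsilon\le1$, any subset of the unit ball of a
 $D$-dimensional normed space contains an $\varepsilon$-net of itself with at
 most $(3/\varepsilon)^D$ points.
\item[(c)] If $Z$ is compact, convex and symmetric, then its span has a basis
 $z_i\in Z$ whose dual basis $z_i^*$ satisfies $h(Z,z_i^*)=1$.
\end{itemize}
\end{theorem}

Finally, we need the fact that one ellipsoid can imitate only one corner of a
piecewise linear function. For a function of a real variable, put
\[
 \nabla^2f(s)=f(s-1)-2f(s)+f(s+1),
\]
\begin{align}
 \Omega f(i)&=\nabla^2f(i)-\nabla^2f(i-1)-\nabla^2f(i+1)\notag\\
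 &=-f(i-2)+3f(i-1)-4f(i)+3f(i+1)-f(i+2).\label{Omega}
\end{align}

\begin{lemma}\label{corner}
Let $f(s)=|\alpha+s\beta|$ for vectors $\alpha,\beta$, and suppose that
$\Omega f(i)\ge\eta>0$. Then $|\beta|\ge\eta/2$, and the minimum point $s_0$ of
$f$ satisfies $|s_0-i|<1/2$ and $f(s_0)\le|\beta|^2/\eta$.
\end{lemma}

\begin{proof}
By convexity $\nabla^2f\ge0$, so $\nabla^2f(i)\ge\eta$ and
$\nabla^2f(i)>\nabla^2f(i\pm1)$. Since $f$ is $|\beta|$-Lipschitz,
$\eta\le2|\beta|$. Write $f(s)^2=f_0^2+|\beta|^2(s-s_0)^2$ with $f_0\ge0$. If
$f_0>0$, then $f''=|\beta|^2f_0^2/f^3\le|\beta|^2/f_0$, which gives
$f_0\le|\beta|^2/\eta$.

The function $\nabla^2f$ is the convolution of $f''$, which is a point mass if
$f_0=0$, with $\max(1-|s|,0)$. Both are symmetric and unimodal, so $\nabla^2f$
is a nonincreasing function of $|s-s_0|$. Hence $i$ is closer to $s_0$ than
$i-1$ and $i+1$ are.
\end{proof}

\section{Reduction Scheme}\label{Scheme}

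\subsection{Single-step reduction}

A \emph{system} with $N$ steps is a sequence of pairs of matrices $(A_k,B_k)$,
$0\le k<N$, where $A_k$ is $n\times n$ and $B_k$ is $n\times\nu_k$. Its
reachable sets are
\[
 R_0=\{0\},\qquad R_{k+1}=A_kR_k+U_k,\qquad U_k=B_k[-1,1]^{\nu_k}.
\]
It is \emph{invertible} if all the $A_k$ are. When the algorithm of \cite{GC}
is applied to \eqref{di}, $A_k$ is the transition matrix, and the columns of
$B_k$ represent the input parameters and the local error.

Conversely, suppose that $A_k$ has a real logarithm. Then the step $(A_k,B_k)$
is produced exactly by $\dot x=(\log A_k)x$ for one unit of time, followed by
$\dot x\in U_k$ for one unit of time. If this holds for all $k$, we say that
the system \emph{comes from a differential inclusion}.

\begin{definition}\label{method}
A \emph{method of order $q$} assigns to each invertible system a sequence of
sets $Z_0=\{0\},Z_1,\dots,Z_N$ such that
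\begin{itemize}
\item $Z_k$ is given as a sum of $p=qn$ ellipsoids, some of which may be
 $\{0\}$,
\item these summands are Borel functions of the pairs $(A_i,B_i)$ with $i<k$,
 and
\item $Z_{k+1}\supset A_kZ_k+U_k$.
\end{itemize}
Its \emph{overestimation} is the least $W\ge1$ such that $Z_k\subset WR_k$ for
all $k\le N$ and all invertible systems, and is infinite if there is no such
$W$. The method is \emph{affine} if $Z_k=G_k[-1,1]^p$ and
\begin{equation}\label{cert}
 [\,A_kG_k\ \ B_k\,]=G_{k+1}S_k\quad\text{for some $S_k$ with }
 \|S_k\|_\infty\le1.
\end{equation}
We denote the infimum of the overestimation over all methods by $W(n,q,N)$,
and over affine methods by $\Wa(n,q,N)$.
\end{definition}

Nothing is gained by allowing other centres than the origin, since an inclusion
between centrally symmetric convex sets is preserved when both are centred.

Condition \eqref{cert} says that the new parameters are a linear function of
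the old parameters and the inputs. It is the containment condition of
\cite{ST}. It holds whenever some of the generators are enclosed in a
parallelepiped, or are expanded in terms of the remaining ones. In particular,
it holds for orthogonalisation and for sweeping parameters into a uniform
error, which are the two reductions named in \cite{GC}.

For a seminorm $\psi$, let $\Phi_k(\psi)$ be the sum of $\psi(g)$ over the
generators of $Z_k$. By the triangle inequality, \eqref{cert} implies
\begin{equation}\label{semi}
 \Phi_{k+1}(\psi)\ge\Phi_k(\psi\circ A_k)
 +\sum_{g\text{ column of }B_k}\psi(g).
\end{equation}

\subsection{Singular steps}\label{sing}

The examples are simplest to describe with triangular matrices $A_k$ whose
diagonal entries are $0$ or $1$. We explain how any method can be run on such a
system. Given $\varrho,\kappa>0$, define the \emph{perturbed system} by
\[
 A_k'=A_k+\kappa\Id,\qquad B_k'=[\,B_k\ \ \kappa\varrho\,\Id\,].
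\]
The eigenvalues of $A_k'$ are positive, so this system comes from a
differential inclusion. For fixed $\varrho$, its reachable sets $R_k'$ tend to
$R_k$ as $\kappa\to0$.

Run the method on the perturbed system. If $Z_k\subset\varrho\cube$, then the
identity $A_kx=A_k'x+\kappa\varrho(-x/\varrho)$ shows that
$Z_{k+1}\supset A_kZ_k+U_k$. For an affine method it also gives \eqref{cert}
for the original step, since $\|G_k/\varrho\|_\infty\le1$. We keep the computed
sets up to and including the first one which is not in $\varrho\cube$, and use
interval hulls after that. The resulting \emph{derived sequence} has the three
properties of Definition~\ref{method} for the original system, and it satisfies
\eqref{cert} if the method is affine.

\section{Lower Bounds}\label{Lower}

In both constructions, $\R^n$ is divided into coordinate blocks
$X_1,X_2,\dots$. We write $x_j$ for the component of a vector $x$ in $X_j$, and
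$\Pi_j$ for the projection which sets $x_1,\dots,x_j$ to zero. A step for which
no input is mentioned has $U_k=\{0\}$.

\subsection{Overestimation of $e^{cn/q^2}$}

\subsubsection{Construction of the system}

Let $m=\lfloor(n-1)/2\rfloor\ge n/4$. The blocks $X_1,\dots,X_m$ are planes,
and $X_{m+1}$ holds the remaining coordinates. Set
\[
 b=32q,\quad K=2b,\quad\omega=\frac2{5K^2},\quad\delta=\frac\omega{240},\quad
 J=\frac{48}\omega,\quad W=e^{\delta m/16}.
\]
The set $\Sigma=\{0,\dots,5K-1\}$ is the disjoint union of the $K$
\emph{windows} $\{i-2,\dots,i+2\}$ with $i\in O=\{2,7,\dots,5K-3\}$. We write
$\langle f\rangle$ for the average of $f$ over $\Sigma$. In each plane, define
\[
 \theta_s=\Bigl(\frac s{5K},1\Bigr),\qquad
 \xi_i=\frac1K\Bigl(1,-\frac i{5K}\Bigr)\quad(i\in O),\qquad
 \xi_0=\Bigl(0,\frac1J\Bigr),
\]
and let
\[
 \gamma(s)=\sum_{i\in O}|\theta_s\cdot\xi_i|=\sum_{i\in O}\frac{|s-i|}{5K^2},
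 \qquad\mu=1+\langle\gamma\rangle.
\]
Then $0\le\gamma\le1$ on $\Sigma$, $1\le\mu\le2$, and $\Omega\gamma(i)=\omega$
for $i\in O$.

Let $L$ be a large integer, to be chosen below. For $w\in X_{j+1}$, we define a
random sequence of steps $\Gamma_j(w)$ whose true effect on $X_{j+1}$ is close
to adding the segment $[-w,w]$.

\begin{algorithm}
$\Gamma_0(w)$ is the single step with $A=\Id$ and $U=[-w,w]$. For $j\ge1$,
$\Gamma_j(w)$ consists of $L$ \emph{rounds} of the following form, in which
$\xi_i$ and $\theta_s$ are taken in $X_j$.
\begin{enumerate}
\item Apply $\Pi_j$.
\item Perform $\Gamma_{j-1}(\xi_i)$ for each $i\in O$.
\item Perform $\Gamma_{j-1}(\xi_0)$ a total of $J$ times.
\item Draw $s\in\Sigma$ uniformly and independently of the past, and apply the
 shear $x\mapsto x+(\mu L)^{-1}(\theta_s\cdot x_j)\,w$.
\end{enumerate}
\end{algorithm}

The system is $\Gamma_m(e_n)$. We call the sequences performed in stages 2 and
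3 the \emph{children} of the round. In what follows, $Z_k$ is any sequence with
the three properties of Definition~\ref{method} for this system.

\subsubsection{Derivation of the loss}

\begin{lemma}\label{mono}
Let an occurrence of $\Gamma_j(w)$ begin with the set $Z^-$ and end with $Z^+$,
and let $y\in X_{j+1}\oplus\dots\oplus X_{m+1}$. Then every set $Z_t$ produced
during this occurrence satisfies $h(Z_t,y)\ge h(Z^-,y)$. If all the sets lie in
$W\cube$, then also
\[
 h(Z_t,y)\le h(Z^+,y)+2W|y\cdot w|/L.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is clear. For $j\ge1$, stages 1--3 do not change $y\cdot x$, so
$h(\cdot,y)$ does not decrease during them. The transpose of the shear takes
$y$ to $y'=y+(\mu L)^{-1}(y\cdot w)\theta_s$. By induction, no child decreases
$h(\cdot,y')$, and $\Pi_jy'=y$. Hence a complete round does not decrease
$h(\cdot,y)$. The shear by itself decreases $h(\cdot,y)$ by at most
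$h(W\cube,y-y')\le2W|y\cdot w|/L$. Both statements follow.
\end{proof}

To each occurrence of $\Gamma_j(w)$ we attach a finite set of \emph{tests}
$y\in X_{j+1}\oplus\dots\oplus X_{m+1}$ with $y\cdot w=1$. The only test of the
whole system is $e_n$. If $y$ is a test of $\Gamma_j(w)$, put
\[
 y_s=\mu Ly+\theta_s,\qquad\theta_s\in X_j.
\]
The tests of a child $\Gamma_{j-1}(\xi)$ are all the vectors
$y_s/(\theta_s\cdot\xi)$ with $s\in\Sigma$ and $\theta_s\cdot\xi\ne0$. Tests
are not random, and each occurrence has at most $(5K)^m$ of them.

Fix a test $y$ and a round which begins with the set $Z$. For a set $Z_t$
produced in stages 1--3, let
\[
 F_t(s)=h(Z_t,y_s)-\mu L\,h(Z,y),
\]
and let $F$ be this function at the end of stage 3. We have $F_t\ge0$ after
stage 1, and so $F\ge0$ by Lemma~\ref{mono}. If $s$ is drawn in stage 4, then
\begin{equation}\label{round}
 \text{the round increases $h(\cdot,y)$ by at least }F(s)/(\mu L).
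\end{equation}
Causality enters only through the fact that $F$ is determined before $s$ is
drawn.

The constants
\[
 a_*=2^{-p},\qquad\eta=\frac{a_*\omega}{2p},\qquad\rho=\frac\eta4,\qquad
 \zeta=\frac{\delta a_*}4,\qquad H=15K\,2^m
\]
do not depend on $L$. For a given occurrence and test, let $s_l$ be the value
drawn in the $l$-th round, and let $\bar F_l=\min(F,H)$ for that round. We call
the outcome \emph{typical} if, for every occurrence with $j\ge1$ and each of
its tests,
\begin{equation}\label{typical}
 \frac1L\sum_{l=1}^L\bigl(\bar F_l(s_l)-\langle\bar F_l\rangle\bigr)\ge-\zeta,
 \qquad\frac1L\sum_{l=1}^L\bigl(1+\gamma(s_l)\bigr)\le\mu+\zeta.
\end{equation}
The number of these conditions is polynomial in $L$. By \eqref{azuma}, each
fails with probability exponentially small in $L$. We can therefore fix $L$,
depending only on $n$ and $q$, such that the outcome is typical with
probability at least $0.9$, and
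\begin{equation}\label{Llarge}
 L\rho\ge\rho+2W+W^2/\eta,\qquad2W/L\le a_*/J.
\end{equation}

For a typical outcome the true reachable sets are small. Indeed, by induction
and \eqref{typical}, the displacement of $x_{j+1}$ at any time during
$\Gamma_j(w)$ is $\alpha w$ with $|\alpha|\le(1+\zeta)^j$. This is less than
$3$, since $\zeta\le1/m$. The supremum norms of the vectors $\xi$ used in one
round add up to $2$. Hence
\begin{equation}\label{true}
 R_k\subset6\,\cube\quad\text{for all }k.
\end{equation}

We now come to the main estimate. Call a summand $E$ of an enclosure
\emph{$y$-active} if $h(E,y)\le\rho$. Only such summands can form the corners
of $F_t$, so they are the resource for which the blocks compete.

\begin{lemma}\label{key}
Suppose that the outcome is typical and that all $Z_k$ lie in $W\cube$. Let $y$
be a test of an occurrence of $\Gamma_j(w)$, and let $0\le r\le p$. If every
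set produced during this occurrence has at most $r$ summands which are
$y$-active, then the occurrence increases $h(\cdot,y)$ by at least
\[
 a_j(r)=(1+\delta/4)^j\,(1+\delta)^{-r/b}.
\]
\end{lemma}

\begin{proof}
For $j=0$ the increase is at least $|y\cdot w|=1$. Let $j\ge1$, and put
$a=a_{j-1}(r)$, so that $a_*\le a\le2^m$. Consider one round.

Every summand $E$ satisfies $h(E,\theta_s)\le2W$ for real $s\in[0,5K]$, and
hence
\begin{equation}\label{active}
 L\,h(E,y)\le h(E,y_s)+2W.
\end{equation}
If $E$ is active for a test $y_s/(\theta_s\cdot\xi)$ of a child, then
$h(E,y_s)\le\rho$, because $|\theta_s\cdot\xi|\le1$. By \eqref{Llarge} and
\eqref{active}, $E$ is then $y$-active. So the induction hypothesis applies to
the children with the same $r$. Each child $\Gamma_{j-1}(\xi)$ therefore
increases $F_t(s)$ by at least $a|\theta_s\cdot\xi|$ for all $s\in\Sigma$; when
$\theta_s\cdot\xi=0$ this follows from Lemma~\ref{mono}. Thus the excess
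\[
 \mathcal E(s)=F(s)-a\gamma(s)-a
\]
is nonnegative on $\Sigma$. We claim that
\begin{equation}\label{claim}
 \langle\mathcal E\rangle\ge\delta a.
\end{equation}

Suppose not. Call $i\in O$ \emph{accurate} if $\mathcal E\le a\omega/24$ on its
window. The sum of $\mathcal E$ over $\Sigma$ is less than $5K\delta a$, so
fewer than $120K\delta/\omega=b$ indices fail to be accurate. Hence at least
$b+1$ are accurate.

Let $Z_t$ be any set produced during the $l$-th child of stage 3. We apply
Lemma~\ref{mono} to this child, and the bound just proved to the earlier and
later children. For $s\in\Sigma$, this gives
\[
 0\le F_t(s)-a\gamma(s)-a\,\frac{l-1}J\le\mathcal E(s)+\frac aJ+\frac{2W}L
 \le\mathcal E(s)+\frac{a\omega}{24}.
\]
The negative coefficients in \eqref{Omega} add up to $-6$, and $\Omega$
annihilates constants. For accurate $i$ we obtain
\[
 \Omega F_t(i)\ge a\omega-6\cdot\frac{a\omega}{12}=\frac{a\omega}2.
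\]
Up to a constant, $F_t$ is the sum of the $p$ functions $f_E(s)=h(E,y_s)$. So
$Z_t$ has a summand $E_i$ with $\Omega f_{E_i}(i)\ge\eta$. This function has
the form $|\alpha+s\beta|$ with $|\beta|\le W$, and Lemma~\ref{corner} has
three consequences.
\begin{itemize}
\item The minimum point $s_0$ of $f_{E_i}$ is within $1/2$ of $i$. Hence
 different accurate indices give different summands.
\item We have $f_{E_i}(s_0)\le W^2/\eta$. By \eqref{Llarge} and \eqref{active},
 $E_i$ is $y$-active.
\item For $s\in\Sigma$ with $s\ne i$, we have
 $f_{E_i}(s)\ge|\beta||s-s_0|>\rho$. Hence $E_i$ is not active for the test
 $Jy_s$ of the child.
\end{itemize}
It follows that, for each $s\in\Sigma$, every set produced in stage 3 has at
most $r-b$ summands which are active for $Jy_s$. In particular $r\ge b$. By the
induction hypothesis, each child of stage 3 increases $F_t(s)$ by at least
$a_{j-1}(r-b)/J=(1+\delta)a/J$. Then $\mathcal E\ge\delta a$ on all of
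$\Sigma$, contrary to our assumption. This proves \eqref{claim}.

By \eqref{claim}, $\langle F\rangle\ge(\mu+\delta)a$. The same bound holds for
$\min(F,H)$, since a single value $H$ already contributes
$3\cdot2^m\ge(\mu+\delta)a$ to the average. Summing \eqref{round} over the
rounds and using \eqref{typical}, we find that $h(\cdot,y)$ increases by at
least
\[
 \frac{(\mu+\delta)a-\zeta}\mu\ge(1+\delta/2)a-\zeta\ge(1+\delta/4)a=a_j(r).
 \qedhere
\]
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. For any
$n\ge3$ and $q\ge1$ there is an $N$ such that, for every method of order $q$,
some system with $N$ steps which comes from a differential inclusion satisfies
\begin{itemize}
\item $R_k\subset[-7,7]^n$ for all $k$, and
\item $Z_k\not\subset e^{cn/q^2}[-1,1]^n$ for some $k$.
\end{itemize}
In particular, $W(n,q,N)\ge\frac17e^{cn/q^2}$.
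\end{theorem}

\begin{proof}
Perturb $\Gamma_m(e_n)$ as in Section~\ref{sing}, with $\varrho=W$. There are
finitely many outcomes, so we can choose $\kappa$ such that
$R_k'\subset R_k+\cube$ always holds. Consider the derived sequence, and fix a
typical outcome. By \eqref{true}, $R_k'\subset7\cube$.

Suppose that all $Z_k$ lie in $W\cube$. We apply Lemma~\ref{key} with $j=m$ and
$r=p$. Since $p/b=n/32\le m/8$, it gives
\[
 h(Z_N,e_n)\ge(1+\delta/4)^m(1+\delta)^{-m/8}\ge e^{\delta m(1/5-1/8)}>W,
\]
a contradiction. So some $Z_k$ is not in $W\cube$, and the first such set is
one which the method computes for the perturbed system. Finally,
$\delta=1/(600\cdot64^2q^2)$ and $m\ge n/4$, so $W\ge e^{cn/q^2}$.
\end{proof}

\begin{remark}
Smaller time steps do not help. If a method subdivides the steps above, then
its sets at the original times still satisfy Definition~\ref{method}. Nor does
it help to look a fixed number $\ell$ of steps ahead. We can insert $\ell$ idle
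steps before every step, and retain only the sets at the start of each idle
period.
\end{remark}

\subsection{Overestimation by affine methods in finite time}

For affine methods, one block of dimension $d$ can be made to lose a factor of
almost $\sqrt d$, and far fewer rounds are needed.

\subsubsection{Construction of the system}

Now let $m\ge2$ be any integer with $n\ge Cm\log p$, where $C$ is large. Put
\[
 \ell=\Bigl\lfloor\frac n{2m}\Bigr\rfloor\ge\frac n{4m},\qquad d=2\ell,\qquad
 \lambda=\frac1{3eC_0}\sqrt{\frac\ell{\log p}},\qquad
 M=\lceil C_1qm\log n\rceil,
\]
where $C_1$ is chosen below. For large $C$ we have $\ell\ge\max(16,2\log p)$
and $\lambda\ge2$. The blocks $X_1,\dots,X_m$ have dimension $d$, and any
remaining coordinates are unused.

\begin{algorithm}
$\Delta_1$ is the single step with $A=\Pi_1$ and $U=[-1/d,1/d]^d\subset X_1$.
For $j\ge2$, $\Delta_j$ first applies $\Pi_j$, and then repeats the following
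for $l=1,\dots,M$.
\begin{enumerate}
\item Perform $\Delta_{j-1}$. This is the $l$-th \emph{child}.
\item Draw a new $d\times d$ matrix $Q_l$ with independent $N(0,1/d)$ entries,
 and apply the shear $T_l$ which adds $Q_lx_{j-1}/M$ to $x_j$.
\end{enumerate}
\end{algorithm}

The system is $\Delta_m$. It has $N_m\le(3M)^{m-1}$ steps. The projection of
its final reachable set on $X_m$ has $dM^{m-1}$ generators. Each is a product
of independent matrices $Q$ applied to a vector of length $1/(dM^{m-1})$. Their
total length thus has expectation at most $1$, and
\begin{equation}\label{truelength}
 \Pr(\text{the total length is at most }10)\ge0.9.
\end{equation}

\subsubsection{Derivation of the loss}

Let $Z_k$ be any causal sequence of zonotopes with $p$ generators which
satisfies \eqref{cert} for this system. For an occurrence of $\Delta_j$ and a
seminorm $\psi$ which depends only on $x_j,\dots,x_m$, define
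\[
 \gain(\psi)=\Phi_{\mathrm{end}}(\psi)-\Phi_{\mathrm{start}}(\psi\circ\Pi_j).
\]
For $j\ge2$ we have $\psi\circ T_l\circ\Pi_{j-1}=\psi$. So \eqref{semi} gives
\begin{equation}\label{gain}
 \gain(\psi)\ge\sum_{l=1}^M\gain_l(\psi\circ T_l),
\end{equation}
where $\gain_l$ refers to the $l$-th child. By \eqref{semi} and induction, all
gains are nonnegative.

We shall use the following norms. Let $\mathcal P$ be the set of $\ell\times d$
matrices with orthonormal rows. For a list $D$ of $p$ unit vectors in
$\R^\ell$, let $\|\cdot\|_D$ be the norm whose unit ball is the convex hull of
$\pm D$ and $\pm e_1,\dots,\pm e_\ell$. Then
$|v|\le\|v\|_D\le\sqrt\ell\,|v|$, and $\|v\|_D=|v|$ for multiples of members of
$D$. With $\tau_j=(5\lambda)^{j-m}$, put
\[
 \chi_{j,P,D}(z)=\max\bigl(\|Pz\|_D,\ \tau_j|z|\bigr),\qquad
 z\in\R^d,\ P\in\mathcal P.
\]

Take a $\tau_1\ell^{-1/2}$-net of $\mathcal P$ in the operator norm and an
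$\ell^{-1/2}$-net of the unit sphere. Let $\mathcal N$ be the set of pairs
$(P',D')$ formed from these nets. Since $p\le4qm\ell$, Theorem~\ref{facts}(b)
gives
\begin{equation}\label{net}
 \log|\mathcal N|\le2\ell^2\log(3\sqrt\ell/\tau_1)+\ell p\log(3\sqrt\ell)
 \le C_2\,\ell^2qm\log n.
\end{equation}
If $(P',D')\in\mathcal N$ approximates $(P,D)$, then each member of $D$ has
$D'$-norm at most $2$. Hence $\|\cdot\|_{D'}\le2\|\cdot\|_D$, and
\begin{equation}\label{approx}
 \|P'z\|_{D'}\le2\|Pz\|_D+\tau_1|z|\le3\,\chi_{j,P,D}(z).
\end{equation}

Consider the $l$-th child of an occurrence of $\Delta_j$. For each generator
$g$ at the end of this child, write
\[
 x_g=g_{j-1},\qquad z_g=M(T_lg)_j=Mg_j+Q_lx_g.
\]
Call the child \emph{regular} if $|z_g|\ge|x_g|/5$ for all $g$. Call it
\emph{spread} for $(P',D')$ if there is a subspace $V\subset\R^d$ of dimension
at most $\ell$ such that
\begin{equation}\label{spread}
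 \|P'z_g\|_{D'}\ge3\lambda\dist(x_g,V)\quad\text{for all }g.
\end{equation}

\begin{lemma}\label{most}
If $C_1$ is large, then the following holds with probability at least $0.9$.
For every occurrence of $\Delta_j$ with $j\ge2$ and every
$(P',D')\in\mathcal N$, at least $M/2$ children are both regular and spread.
\end{lemma}

\begin{proof}
Let $u$ be Gaussian in $\R^d$ with covariance $\Id/d$. The densities of $u$ and
$P'u$ are at most $(d/2\pi)^{d/2}$ and $\ell^{\ell/2}$, and the Euclidean unit
ball has volume at most $(2\pi e/d)^{d/2}$. Using Theorem~\ref{facts}(a), we
obtain for any fixed $z$,
\begin{align}
 \Pr(|z+u|<1/5)&\le(\sqrt e/5)^d\le e^{-2\ell},\label{ball1}\\
 \Pr\bigl(\|P'(z+u)\|_{D'}<3\lambda\bigr)
 &\le\Bigl(3\lambda C_0\sqrt{(\log p)/\ell}\Bigr)^\ell=e^{-\ell}.\label{ball2}
\end{align}
Condition on the past up to the end of a child. Its generators are then fixed,
and $Q_l$ is independent of them. By \eqref{ball1}, the child fails to be
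regular with probability at most $pe^{-2\ell}\le e^{-\ell}$.

Suppose that it is not spread for a given $(P',D')$. Starting from $V=\{0\}$,
we can repeatedly choose a generator which violates \eqref{spread} and add its
$x_g$ to $V$. This produces generators $g^1,\dots,g^\ell$ with
\[
 \|P'z_{g^i}\|_{D'}<3\lambda\sigma_i,\qquad
 \sigma_i=\dist\bigl(x_{g^i},\mathrm{span}(x_{g^1},\dots,x_{g^{i-1}})\bigr)>0.
\]
Fix an ordered list of $\ell$ generators with all $\sigma_i>0$. Given
$Q_lx_{g^1},\dots,Q_lx_{g^{i-1}}$, the vector $z_{g^i}$ is distributed as a
constant plus $\sigma_iu$. By \eqref{ball2}, the list satisfies all $\ell$
inequalities with probability at most $e^{-\ell^2}$. So the child fails to be
spread with probability at most $p^\ell e^{-\ell^2}\le e^{-\ell^2/2}$.

By \eqref{quarter} and \eqref{net}, the conclusion fails for a given occurrence
with probability at most
\[
 2^Me^{-\ell M/4}+|\mathcal N|\,2^Me^{-\ell^2M/8}\le e^{-M},
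\]
provided that $C_1\ge16C_2$. There are at most $M^m$ occurrences, and
$M^me^{-M}\le0.1$ for large $C_1$.
\end{proof}

\begin{lemma}\label{mult}
Assume the conclusion of Lemma~\ref{most}. Consider an occurrence of
$\Delta_j$, a seminorm $\psi$ depending only on $x_j,\dots,x_m$, and
$P\in\mathcal P$. If every generator $g$ at the end of the occurrence satisfies
\[
 \psi(g)\ge\max\bigl(|Pg_j|,\ \tau_j|g_j|\bigr),
\]
then $\gain(\psi)\ge\frac12(\lambda/2)^{j-1}$.
\end{lemma}

\begin{proof}
Choose $D$ to contain the directions of all nonzero vectors $Pg_j$. Put
$\chi=\chi_{j,P,D}$ and $\Psi(x)=\max(\psi(x),\chi(x_j))$. Then $\Psi$ agrees
with $\psi$ on the final generators, and $\Psi\circ\Pi_j=\psi\circ\Pi_j$. Hence
$\gain(\psi)=\gain(\Psi)$. For $j=1$, \eqref{semi} gives
\[
 \gain(\Psi)\ge\frac1d\sum_{i=1}^d|Pe_i|\ge\frac1d\sum_{i=1}^d|Pe_i|^2=\frac12.
\]

For $j\ge2$, choose $(P',D')\in\mathcal N$ as in \eqref{approx}. Let the $l$-th
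child be regular and spread, and put $\psi'=(M/\lambda)\,\Psi\circ T_l$. Each
generator $g$ at the end of this child satisfies
\[
 \psi'(g)\ge\chi(z_g)/\lambda\ge\max\bigl(\dist(x_g,V),\ \tau_{j-1}|x_g|\bigr).
\]
Since $\dim V\le\ell$, some $P''\in\mathcal P$ vanishes on $V$, and then
$\dist(x_g,V)\ge|P''x_g|$. The induction hypothesis gives
\[
 \gain_l(\Psi\circ T_l)\ge\frac\lambda M\cdot\frac12(\lambda/2)^{j-2}.
\]
At least $M/2$ children are of this kind, so the result follows from
\eqref{gain}.
\end{proof}

\begin{theorem}\label{affine}
There are absolute constants $c,C>0$ such that, for any integers $n\ge3$,
$q\ge1$ and $m\ge2$, if
\begin{itemize}
\item $n\ge Cm\log(qn)$, and
\item $N\ge(Cqm\log n)^m$,
\end{itemize}
then
\[
 \Wa(n,q,N)\ge\Bigl(\frac{c\,n}{m\log(qn)}\Bigr)^{(m-1)/2}.
\]
Moreover, the bound holds if only systems which come from differential
inclusions are admitted.
\end{theorem}

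\begin{proof}
For large $C$ we have $N\ge N_m$, and surplus steps can be taken to be idle.
Let an affine method have finite overestimation $W$. For the system $\Delta_m$,
first choose $\varrho$ and then $\kappa$ so that each of the events
\[
 W(R_k+\cube)\subset\varrho\cube\ \text{ for all }k,\qquad
 R_k'\subset R_k+n^{-1}\cube\ \text{ for all }k
\]
has probability at least $0.9$. With positive probability, both occur together
with the event in \eqref{truelength} and the conclusion of Lemma~\ref{most} for
the derived sequence. Fix such an outcome.

The sets computed for the perturbed system lie in $WR_k'\subset\varrho\cube$,
so they coincide with the derived sequence. By the monotonicity noted in
Section~\ref{Prel}, the generators of $Z_{N_m}$ satisfy $\sum_g|g_m|\le11W$. On
the other hand, Lemma~\ref{mult} with $j=m$ and $\psi(x)=|x_m|$ gives
$\sum_g|g_m|\ge\frac12(\lambda/2)^{m-1}$. Hence $W\ge(\lambda/44)^{m-1}$, and
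the result follows from $\ell\ge n/(4m)$.
\end{proof}

\begin{corollary}\label{cor}\mbox{}
\begin{itemize}
\item[(a)] There is an absolute constant $c'>0$ such that
 $\Wa(n,q,N)\ge e^{c'n/\log(qn)-2}$ for all sufficiently large $N$. Thus an
 affine method whose overestimation is bounded independently of $n$ and $N$
 needs a number of generators exponential in $n$.
\item[(b)] For fixed $q$ and large $n$, we have
 $\Wa(n,q,n)\ge n^{\log n/(7\log\log n)}$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $c'=\min(1/C,c/e^2)$ and $m=\lfloor c'n/\log(qn)\rfloor$. If
$m\ge2$, the theorem gives the bound $e^{m-1}$. Otherwise the claim is trivial.
For (b), take $m=\lfloor\log n/(3\log\log n)\rfloor$. Then
$Cqm\log n\le\log^3n$ for large $n$, and the theorem gives $n^{(1/2-o(1))m}$.
\end{proof}

\section{Upper Bounds}\label{Upper}

In this section, we show that the lower bounds have the right form.

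\subsection{Arbitrarily many steps}

\begin{theorem}\label{nine}
There is an affine method of order one, independent of $N$, such that
$Z_k\subset9^{n-1}R_k$ for every invertible system and all $k$. Hence, for each
fixed $q$, we have $\sup_NW(n,q,N)=e^{\Theta(n)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
In coordinates moving with the matrices $A_k$, we may assume that $A_k=\Id$. We
then read the columns $g$ of the $B_k$ one at a time, and must enclose the sum
$R$ of the segments $[-g,g]$ read so far. We only split a generator into a sum
of two vectors and merge parallel generators. Both operations are of the form
\eqref{cert}. We use induction on the dimension; in dimension one, merging is
exact.

Let $s(g)$ be the first coordinate of $g$, with the sign of $g$ chosen so that
$s(g)\ge0$. We store one generator $S\pi$, where $s(\pi)=1$ and $S$ is the sum
of all $s(g)$ so far. Vectors in the hyperplane $s=0$ are \emph{passed on} to
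the method for that hyperplane. Let $S_*$ be the value of $S$ just after $\pi$
was last chosen, with $S=S_*=0$ initially. A vector $g$ with $s(g)>0$ is
treated as follows.
\begin{enumerate}
\item If $S+s(g)\ge2S_*$, let $\sigma$ be the sum of the vectors read since
 $\pi$ was chosen, including $g$, and let $\pi'=\sigma/s(\sigma)$. Pass on
 $S(\pi-\pi')$, replace $\pi$ by $\pi'$, and set $S_*=S+s(g)$.
\item In every case, pass on $g-s(g)\pi$ and increase $S$ by $s(g)$.
\end{enumerate}

Let $\psi(x)=|y\cdot x|$ for any $y$. When a new $\pi$ is chosen, we have
$s(\sigma)\ge S_*/2$ for the new $S_*$, and so $S_*\psi(\pi)\le2\psi(\sigma)$.
Now estimate $\psi$ of the stored generator and of all the vectors passed on by
the triangle inequality. Each $\psi(g)$ appears once. Each $\psi(\pi)$ appears
with coefficient $S_*$ when $\pi$ is chosen, at most $S_*$ for the later
vectors, and at most $2S_*$ when it is replaced or is the stored generator.
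These terms add up to at most $8\psi(\sigma)$.

The sums $\sigma$ involve disjoint sets of vectors, so the total is at most
$9\sum_g\psi(g)$. Thus the stored segment plus the segments passed on lies in
$9R$, and the induction gives the factor $9^{n-1}$. The last statement follows
by combining this with Theorem~\ref{main}.
\end{proof}

\subsection{A given number of steps}

\begin{theorem}\label{law}
For all sufficiently large $n$, if
\begin{itemize}
\item $q\ge\log^2(nN)$, and
\item $q^6\le N\le e^{\sqrt n}$,
\end{itemize}
then
\[
 N^{\log n/(100\log q)}\le\Wa(n,q,N)\le N^{3\log n/\log q}.
\]
\end{theorem}

\begin{proof}
For the lower bound, take $m=\lfloor\log N/(3\log q)\rfloor\ge2$ in
Theorem~\ref{affine}. For large $n$, both $C$ and $m\log n$ are at most $q$, so
$(Cqm\log n)^m\le q^{3m}\le N$. Also $m\log(qn)\le2\sqrt n\log n$. Hence the
theorem applies and gives at least $n^{(m-1)/6}\ge n^{m/12}$. Since
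$m\ge\log N/(6\log q)$, the lower bound follows.

The upper bound is the usual hierarchical argument \cite{BS,GS,Ku}. Expand the
generators of a zonotope $Z$ in the basis of Theorem~\ref{facts}(c). The
coefficient matrix has absolute row sums $1$, so this is an affine reduction to
a parallelepiped, and that parallelepiped lies in $nZ$.

Let $\beta=\lfloor\sqrt q\rfloor+1$. Reduce each $U_k$ in this way to a
parallelepiped of level one, and map stored parallelepipeds exactly. Whenever
$\beta$ of them have the same level, reduce their sum to one of the next level.
A parallelepiped of level $i$ covers $\beta^{i-1}$ steps, and lies in $n^i$
times their exact contribution. The highest level is therefore at most
$D=1+2\log N/\log q\le\sqrt q$. At most $(\beta-1)D\le q$ parallelepipeds are
stored after each step, and the overestimation is at most
$n^D\le N^{3\log n/\log q}$.
\end{proof}

\section{Concluding Remarks}\label{Disc}

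We have shown that the wrapping effect cannot be removed by a better choice of
reduction rule. For causal step-by-step methods of fixed order based on
segments and ellipsoids, the optimal worst-case overestimation is exponential
in the dimension. This is so even for an order at which every single reachable
set can be represented within a factor $2$. For affine reductions,
Theorem~\ref{law} gives the benefit of additional parameters within its range:
the exponent of $N$ falls only like $1/\log q$.

These are worst-case results. The constant $c$ in Theorem~\ref{main} is very
small and the number of steps there is very large, and we have not tried to
optimise either. The dependence on $q$ over an unlimited time is not
determined, since the upper bound $9^{n-1}$ does not improve with $q$. The
upper bounds assume exact arithmetic.

The lower bounds do not cover methods which use the whole future of the system,
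such as the algorithm of \cite{GLM} for time-invariant systems. Nor do they
cover methods which keep a larger internal description and reduce it only for
output. It would be interesting to know whether Theorem~\ref{main} extends to
polytopes with $O(n)$ facets, or to polynomial models of higher degree with
$O(n)$ terms.

\end{document}
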